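# THE EXACT SUPERLINEAR RATE OF THE CONJUGATE GRADIENT METHOD IN HILBERT SPACE FOR REGULAR POWER-LAW SPECTRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient method is studied for quadratic functionals with Hessian $I+C$, where $C$ is compact and nonnegative and its distinct eigenvalues satisfy $j(1-\lambda_{j+1}/\lambda_j)\to\alpha>0$. Main result: the factor by which the $n$th step reduces the functional is asymptotic to $(c_\alpha\lambda_n)^2$, where $c_\alpha$ is explicit and depends on $\alpha$ alone. The squared spectral components of the initial gradient are assumed to have limiting local statistics, after a regularly varying factor is removed, and to obey a weak moment bound. This holds almost surely for independent Gaussian components with power-law variances. The result is a counterpart of Rakhmanov's theorem for pure point measures. It gives the exact rate for a class of single-input linear-quadratic control problems. An example shows that bounded changes of the components can destroy the law.

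**1. Introduction.** Let $U$ be a real Hilbert space, and let the conjugate gradient method (CGM) be applied in exact arithmetic to a uniformly convex functional $Q(u)=\frac12\langle u,Hu\rangle$. Denote the initial gradient by $g_0$ and the successive values of the functional by $Q_0,Q_1,\dots$, and put $q_n=Q_{n+1}/Q_n$. In optimal control the Hessian often has the form $H=I+C$ with $C$ compact and nonnegative. The CGM is then superlinearly convergent, and we ask how fast $q_n$ tends to zero.

The following is known.

P1. Daniel [1] proved that $q_n\to0$. Fortuna [2] showed that for a general Hessian $q_n$ is comparable with $b_n^2$, where $b_n$ is the subdiagonal of an associated Jacobi matrix, and that without compactness the convergence can be merely linear.

P2. The quantity $(Q_n/Q_0)^{1/2n}$ has upper bounds in terms of means of the first $n$ eigenvalues of $C$; see [3], [4], [5].

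P3. The constrained energy problem of [6], [7] describes the $n$th root of $Q_n$ for sequences of matrices; see Beckermann and Kuijlaars [8], and [9] for a sharper upper bound. An $n$th root determines $Q_n$ up to a factor $e^{o(n)}$, so it says nothing about an individual $q_n$.

P4. Individual Jacobi coefficients converge when the essential support of the spectral measure is an interval and the measure has a positive density almost everywhere on it. This is Rakhmanov's theorem [10], as extended in [11]; see also [12]. For discrete measures such asymptotics are available when the nodes and weights are sampled from analytic functions [13]. Results for random data such as [14] concern steps at which the spectrum still acts as a continuum.

In the superlinear case the measure is discrete, and the weights of a random start change irregularly from each eigenvalue to the next. None of P1–P4 then gives the asymptotic behavior of $q_n$.

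Let $\lambda_1>\lambda_2>\cdots$ be the distinct positive eigenvalues of $C$ in whose eigenspaces $g_0$ has a nonzero component, and let $w_j$ be the squared norms of these components. We assume that there are infinitely many. Recall that a positive sequence $s_j$ is *regularly varying* of index $\rho$ if $s_{[tj]}/s_j\to t^\rho$ for all $t>0$. The convergence is then locally uniform in $t$, $\log s_j=O(\log j)$, and $(s_1\cdots s_n)^{1/n}\sim e^{-\rho}s_n$; see [15]. Two pairs of assumptions will be used. The weaker pair is:

(A1) $\lambda_j$ is regularly varying of index $-\alpha<0$, and
$$\lim_{\delta\to0}\ \limsup_{j\to\infty}\ \frac1j\sum_{0<|k-j|\le\delta j}\log^+\frac{\lambda_j}{|\lambda_k-\lambda_j|}=0. \tag{1.1}$$

(A2) $\log w_j=o(j)$.

The stronger pair is:

(B1) $j(1-\lambda_{j+1}/\lambda_j)\to\alpha\in(0,\infty)$.

(B2) $w_j=\sigma_j\xi_j$, where $\sigma_j$ is regularly varying, $\sum_{j\le n}(\xi_j^\gamma+\xi_j^{-\gamma})=O(n)$ for some $\gamma>0$, and the means $n^{-1}\sum_{j\le n}F(\xi_{j+1},\dots,\xi_{j+k})$ converge for every $k$ and every bounded continuous $F$ on $(0,\infty)^k$.

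Condition (B1) implies (A1), because it gives $|\lambda_k-\lambda_j|\ge c\lambda_j|k-j|/j$ for $|k-j|\le j/2$. Condition (B2) implies (A2). Positive periodic sequences $\xi_j$ are admissible in (B2). By the ergodic theorem, so is almost every path of a stationary process with $\mathbb E(\xi_1^\gamma+\xi_1^{-\gamma})<\infty$, for example the squares of independent standard Gaussian variables.

The main result (Theorem 2) is that under (B1) and (B2)
$$\frac{Q_{n+1}}{Q_n}\sim(c_\alpha\lambda_n)^2,\qquad c_\alpha=\frac14\left(\frac{\sqrt\pi\,\Gamma(1+1/\alpha)}{\Gamma(1/2+1/\alpha)}\right)^{\alpha}. \tag{1.2}$$
For instance $c_1=1/2$ and $c_2=\pi^2/16$. Neither the smoothness nor the statistics of the start enters the rate. Under (A1) and (A2) alone, (1.2) holds outside a set of steps of density zero (Theorem 1). The work therefore lies in removing the exceptional steps. To our knowledge this has not been done before for discrete measures with irregular weights.

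In § 2 the problem is expressed through the argument of a Cauchy transform. Section 3 proves Theorem 1 by adapting the methods of P3. In § 4 the polynomials are replaced, near one eigenvalue, by band-limited functions on the integers. A monotonicity argument shows that a given pattern of weights can disturb only a small set of bandwidths. In § 5 we use the fact that the bandwidth varies along the spectrum while the statistics of the pattern do not. The last section treats control problems and gives a counterexample.

**2. The CGM and the argument of a Cauchy transform.** Let $\mu$ be the spectral measure of $C$ for the vector $H^{-1/2}g_0$. It has masses $w_j/(1+\lambda_j)$ at the points $\lambda_j$ and possibly a mass at $0$. The factor $1+\lambda_j$ affects none of the assumptions, so from now on these masses are called $w_j$. The optimality property of the CGM [1], [2] reads
$$2Q_n=\min\Big\{\int P^2\,d\mu:\ \deg P\le n,\ P(-1)=1\Big\}.$$
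Let $p_n$ be the orthonormal polynomials of $\mu$, and let $J$ be the Jacobi matrix of the recurrence
$$tp_n=b_{n-1}p_{n-1}+a_np_n+b_np_{n+1}.$$
In our case Fortuna's comparison becomes an equivalence.

LEMMA 1. $q_n\sim b_n^2$.

*Proof.* Multiplication by $t$ is compact in $L^2(\mu)$, so $a_n,b_n\to0$. The pivots of $I+J\ge I$ satisfy $d_n=1+a_n-b_{n-1}^2/d_{n-1}$ and $d_n\ge1$. Hence $d_n\to1$, and
$$p_n(-1)^2/p_{n+1}(-1)^2=b_n^2/d_n^2\to0.$$
Therefore $1/(2Q_n)=\sum_{k\le n}p_k(-1)^2\sim p_n(-1)^2$, and the lemma follows. ∎

For $\operatorname{Im}z>0$ define, using complex polynomials $P$,
$$G_n(z)=\int\frac{p_n(t)^2}{t-z}\,d\mu(t),\qquad \theta_n(z)=\arg G_n(z)\in(0,\pi),$$
$$K_n(z)=\max_{\deg P<n}\frac{|P(z)|^2}{\int|P|^2d\mu},\qquad L_n(z)=\min_{\deg P\le n,\ P(z)=1}\int\frac{|P(t)|^2}{|t-z|^2}\,d\mu(t).$$

LEMMA 2. $\sin^2\theta_n(z)\ge4(\operatorname{Im}z)^2K_n(z)L_n(z)$.

*Proof.* Put $r_k=\int p_k(t)(t-z)^{-1}d\mu$. We have $K_n=\sum_{k<n}|p_k(z)|^2$. Also $L_n$ is the squared distance from $(t-z)^{-1}$ to the polynomials of degree less than $n$, so $L_n=\sum_{k\ge n}|r_k|^2$. Orthogonality gives $\int p_kp_l(t-z)^{-1}d\mu=p_k(z)r_l$ for $k\le l$. By Parseval's identity for $p_n(t)/(t-z)$,
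$$\frac{\operatorname{Im}G_n}{\operatorname{Im}z}=|r_n|^2K_n+|p_n(z)|^2L_n\ge2|p_n(z)r_n|\sqrt{K_nL_n}=2|G_n|\sqrt{K_nL_n}.\qquad∎$$

We shall prove that after rescaling $\theta_n$ tends to $\pi/2$ on an interval. This property underlies Remling's approach [12] to Rakhmanov's theorem, where it is derived from absolutely continuous spectrum. Here it will be derived from Lemma 2.

**3. Rate of convergence in the mean.** Assume (A1) and (A2). At step $n$ we divide the spectral variable by $\lambda_n$. The resulting measure $\mu_n$ has *nodes* $x_j=\lambda_j/\lambda_n$, the largest being $x_1=e^{o(n)}$. In §§ 3–5 the symbols $p_n,G_n,\theta_n,K_n,L_n$ and norms of polynomials refer to $\mu_n$, while $a_n,b_n$ keep their meaning. On every half-line $[\varepsilon,\infty)$, $\varepsilon>0$, the measures $n^{-1}\sum_j\delta_{x_j}$ converge weakly to the measure with density
$$\varphi(x)=\alpha^{-1}x^{-1-1/\alpha}.$$

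Let $\omega_\beta(x)=1/(\pi\sqrt{x(\beta-x)})$ on $(0,\beta)$ and $\omega_\beta=0$ elsewhere. Its logarithmic potential $\int\log|z-x|\,\omega_\beta(x)dx$ equals $\log(\beta/4)+\mathcal G_\beta(z)$, where $\mathcal G_\beta$ is the Green function of the complement of $[0,\beta]$. Following the representation in [16], put
$$E=4c_\alpha>1,\qquad \psi(x)=\int_0^1\omega_{Es^{-\alpha}}(x)\,ds,\qquad V(z)=\int_0^1\mathcal G_{Es^{-\alpha}}(z)\,ds.$$
Then $\psi$ is a probability density and
$$\int\log|z-x|\,\psi(x)\,dx=\ell+V(z),\qquad \ell=\log c_\alpha+\alpha.$$
The function $V$ is continuous and nonnegative. It vanishes on $[0,E]$ and increases strictly on $[E,\infty)$. The substitution $s=(E/x)^{1/\alpha}\tau$ gives
$$\psi(x)=\frac{(E/x)^{1/\alpha}}{\pi x}\int_0^{\min(1,(x/E)^{1/\alpha})}\frac{d\tau}{\sqrt{\tau^{-\alpha}-1}}.$$
The integral over $(0,1)$ equals $\alpha^{-1}\mathrm B(\frac12+\frac1\alpha,\frac12)=\pi\alpha^{-1}E^{-1/\alpha}$. Thus $\psi=\varphi$ on $[E,\infty)$, and $\psi(x)=O(x^{-1/2})$ near $0$. Moreover
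$$\Omega(x)=\pi\psi(x)/\varphi(x)$$
is a diffeomorphism of $(0,E)$ onto $(0,\pi)$.

LEMMA 3. *Let $0<\eta<1$, $R>0$ and $N\in\{n,n+1\}$. For large $n$ there is a set $S$ of $N$ nodes, with indices $O(n)$ and containing all nodes $x_j\ge E$, such that $\Pi(z)=e^{-n\ell}\prod_{s\in S}(z-s)$ satisfies, for $|z|\le R$ and $s\in S$,*
$$\max\big(|\Pi(z)|,\ |\Pi(z)/(z-s)|\big)\le e^{n(V(z)+\eta)}, \tag{3.1}$$
$$|\Pi(z)|\ge\min(1,\operatorname{dist}(z,S))\,e^{n(V(z)-\eta)}, \tag{3.2}$$
$$|\Pi'(s)|\ge e^{n(\min(V(s),1)-\eta)}. \tag{3.3}$$

*Proof.* We may enlarge $R$. Let $\psi_\varepsilon$ be obtained from $\psi$ by spreading the mass of $(0,\varepsilon)$ uniformly over $[E/3,E/2]$. For small $\varepsilon$ we still have $\psi_\varepsilon<\varphi$ on that interval, and the potential changes by less than $\eta/2$ on $|z|\le R$. Choose $S\subset[\varepsilon,\infty)$, containing all nodes $x_j\ge E$, so that $n^{-1}\sum_{s\in S}\delta_s\to\psi_\varepsilon\,dx$. Its cardinality is made exact by adding or removing $o(n)$ nodes in $[E/3,E/2]$.

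Regular variation gives $n^{-1}\sum_{j\le\delta n}\log x_j\to\alpha\delta(1-\log\delta)$, so the logarithm is uniformly integrable at infinity. Hence, for fixed $\delta\in(0,1)$,
$$n^{-1}\sum_{s\in S}\log\max(|z-s|,\delta)$$
converges uniformly on $|z|\le R$ to the corresponding integral. As $\delta\to0$, that integral tends uniformly to the potential of the bounded density $\psi_\varepsilon$. This proves (3.1).

Let $s_*$ be the point of $S$ nearest to $z$. Every other $s\in S$ with $|z-s|<\delta$ satisfies $|s-s_*|\le2\delta$ and $|z-s|\ge|s-s_*|/2$. By (1.1), the product of these numbers $|s-s_*|/2$ is at least $e^{-\eta n/4}$ when $\delta$ is small and $n$ is large. This proves (3.2), and letting $z\to s$ gives (3.3) for $s\le R$.

For $s=x_i>R>2E$ we have $i\le n$ and
$$|\Pi'(s)|=\frac{|\Pi(0)|}{s}\prod_{x_k\in S,\ k\ne i}\Big|1-\frac{\lambda_i}{\lambda_k}\Big|.$$
There are $O(i)$ factors with $\lambda_k>\lambda_i/2$. By (A1) their product is at least $e^{-C_1i}$, where $C_1$ depends only on the sequence $\lambda_j$. The other factors are at least $1$. Among them, $(1-E^{-1/\alpha}+o(1))n$ come from nodes below $E$ and exceed $R/E-1$. Finally $|\Pi(0)|\ge\varepsilon e^{-n}$ and $s\le e^{o(n)}$. Thus $|\Pi'(s)|\ge e^n$, if $R$ was chosen large enough at the outset. ∎

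LEMMA 4. (a) *If $\deg P\le n$, then $|P(z)|\le\|P\|e^{n(V(z)+o(1))}$, uniformly in $P$ and on bounded sets of $z$.*

(b) $(b_0\cdots b_{n-1})^{1/n}\sim c_\alpha(\lambda_1\cdots\lambda_n)^{1/n}$.

(c) *For each $\varepsilon>0$ there is $c>0$ such that, for large $n$, every unit vector $f\in L^2(\mu_n)$ orthogonal to the polynomials of degree less than $n$ satisfies*
$$\int_{x\ge E+\varepsilon}x^4|f|^2d\mu_n\le e^{-cn}.$$

*Proof.* Take $N=n+1$. By (A2), $|P(s)|\le e^{o(n)}\|P\|$ on $S$. Lagrange's formula with (3.1) and (3.3) gives (a), since $\eta$ is arbitrary.

If $P$ is monic of degree $n$, the same formula gives $e^{n\ell}=\sum_SP(s)/\Pi'(s)$. Hence $\|P\|\ge e^{n(\ell-o(1))}$. For $N=n$, the monic polynomial $e^{n\ell}\Pi$ vanishes at the nodes beyond $E$ and is bounded by $e^{n(\ell+\eta)}$ on $[0,E]$. The least norm of a monic polynomial of degree $n$ is $\mu(\mathbb R)^{1/2}b_0\cdots b_{n-1}/\lambda_n^n$, and (b) follows.

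For (c), take $N=n$ and $s=x_j\ge E+\varepsilon$. Orthogonality of $f$ to $\Pi(x)/(x-s)$ gives
$$w_j|f(s)\Pi'(s)|\le\varepsilon^{-1}\mu(\mathbb R)^{1/2}e^{\eta n}.$$
Apply (3.3) with $3\eta<\min(V(E+\varepsilon),1)$. There are at most $n$ such nodes, and for them $s^4/w_j\le e^{o(n)}$. ∎

These lemmas give the law (1.2) on average. The last assertion below is an analogue of Simon's theorem [17] on regular measures.

THEOREM 1. *Under* (A1) *and* (A2),
$$(Q_n/Q_0)^{1/2n}\sim c_\alpha(\lambda_1\cdots\lambda_n)^{1/n},\qquad \limsup_n\frac{\sqrt{q_n}}{\lambda_n}\le2c_\alpha,\qquad \frac1n\sum_{k=1}^n\Big(\frac{\sqrt{q_k}}{\lambda_k}-c_\alpha\Big)^2\to0.$$

*Proof.* The first relation follows from Lemmas 1 and 4(b).

Fix $\delta\in(0,1)$ and put $B=E(1+\delta)\lambda_n$. Let $T$ be $J$ with its first $n$ rows and columns deleted. By Lemma 4(c), $T\ge0$ has norm less than $B$ for large $n$. Its off-diagonal part is $T_0=(T-DTD)/2$, where $D=\operatorname{diag}((-1)^k)$. Hence $\|T_0\|<B/2$, which gives the second relation.

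The pivots $d_n=1,d_{n+1},\dots$ of $I+2T_0/B$ lie in $(0,1]$ and satisfy $(4b_k/B)^2=4d_k(1-d_{k+1})$. With $m=[(1+\delta)n]$,
$$\prod_{k=n}^{m-1}\Big(\frac{4b_k}{B}\Big)^2\le4\prod_{k=n+1}^{m-1}4d_k(1-d_k)\le4\exp\Big(-\sum_{k=n+1}^{m-1}(2d_k-1)^2\Big).$$
By Lemma 4(b), the logarithm of the left side is $O(\delta)(m-n)+o(n)$. So the mean of $(2d_k-1)^2$ over $n\le k<m$ is $O(\delta)+o(1)$. The same is then true of the mean of $(b_k/\lambda_k-c_\alpha)^2$. Cover the integers by such blocks and let $\delta\to0$. ∎

**4. Reduction to an extremal problem on the integers.** Call a positive sequence $v=(v_k)_{k\in\mathbb Z}$ *tempered* if $v_k$ and $1/v_k$ grow at most polynomially. Let $\mathcal S_\Omega$ consist of the functions
$$f(\zeta)=\int e^{i\tau\zeta}F(\tau)\,d\tau,\qquad F\in C_c^\infty(-\Omega,\Omega).$$
They decrease rapidly on $\mathbb R$ and are $O(e^{\Omega|\operatorname{Im}\zeta|})$ in the plane. For tempered $v$, $0<\Omega<\pi$ and $Y>0$, put
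$$\kappa_Y(\Omega)=\sup_{0\ne f\in\mathcal S_\Omega}\frac{|f(iY)|^2}{\sum_kv_k|f(k)|^2},\qquad \Lambda_Y(\Omega)=\log\kappa_Y(\Omega)-2\Omega Y.$$
A countable family of $f$ suffices in the supremum, so these are Borel functions of $(v,\Omega)$.

Three elementary tools are needed. First, if $F$ is an even probability density in $C_c^\infty(-\varepsilon,\varepsilon)$, we obtain a function $\chi_\varepsilon\in\mathcal S_\varepsilon$ with $|\chi_\varepsilon|\le1$ on $\mathbb R$ and $\chi_\varepsilon(iY)\ge1$.

Second, suppose that $g\in L^2(\mathbb R)$ has Fourier transform supported in $[-\Omega,\Omega]$. Let $\zeta_k$, $k\in\mathbb Z$, increase from $-\infty$ to $\infty$ with gaps at most $\Delta<\pi/\Omega$. Then [18]
$$(1-\Delta\Omega/\pi)^2\|g\|_{L^2}^2\le\Delta\sum_k|g(\zeta_k)|^2. \tag{4.1}$$
Indeed, by Wirtinger's inequality, replacing $g(\zeta)$ by its value at the nearest $\zeta_k$ makes an error of norm at most $(\Delta/\pi)\|g'\|\le(\Delta\Omega/\pi)\|g\|$.

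Third, let $F$ and $\Pi$ be entire, and let $\Pi$ have simple zeros, none of them on the contour $\Gamma$. For $t\notin\Gamma$ the residue theorem gives
$$\sum_{\substack{\Pi(s)=0\\ s\text{ inside }\Gamma}}\frac{F(s)\,\Pi(t)}{\Pi'(s)(t-s)}=F(t)\,\mathbf 1_{\{t\text{ inside }\Gamma\}}-\frac{\Pi(t)}{2\pi i}\oint_\Gamma\frac{F(z)\,dz}{\Pi(z)(z-t)}. \tag{4.2}$$

LEMMA 5. *For tempered $v$, the function $\Lambda_Y$ is finite and nondecreasing on $(0,\pi)$. For each $\Omega$, $\Lambda_Y(\Omega)=o(Y)$ as $Y\to\infty$.*

*Proof.* Multiplication by $e^{-i\delta\zeta}$ maps $\mathcal S_\Omega$ into $\mathcal S_{\Omega+\delta}$. It preserves $|f(k)|$ and multiplies $|f(iY)|$ by $e^{\delta Y}$. This proves monotonicity.

The function $e^{-i(\Omega-\varepsilon)\zeta}\chi_\varepsilon(\zeta)$ shows that $\kappa_Y(\Omega)\ge ce^{2(\Omega-\varepsilon)Y}$. Conversely, let $f\in\mathcal S_\Omega$, $\Omega+\varepsilon<\pi$ and $g=f\chi_\varepsilon$. Since $|\chi_\varepsilon(k)|^2=O(v_k)$, (4.1) gives
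$$|f(iY)|^2\le|g(iY)|^2\le C_1e^{2(\Omega+\varepsilon)Y}\|g\|^2\le C_2e^{2(\Omega+\varepsilon)Y}\sum_k v_k|f(k)|^2.$$
The constants do not depend on $Y$, and $\varepsilon$ is arbitrary. ∎

COROLLARY. *For fixed $D>0$, the nonnegative function*
$$\mathcal E_{Y,D}(v,\Omega)=\Lambda_Y(\Omega+2D/Y)-\Lambda_Y(\Omega-D/Y)$$
*tends to zero in $L^1(d\Omega)$ on every compact subinterval of $(0,\pi)$ as $Y\to\infty$.*

*Proof.* If $[\Omega_1,\Omega_2]\subset(0,\pi)$ is a slightly larger interval, then for large $Y$ the integral is at most $(3D/Y)(\Lambda_Y(\Omega_2)-\Lambda_Y(\Omega_1))$. ∎

*Remark.* Monotone entropies of a similar kind appear in the Szegő theory of canonical systems [19]. The passage from polynomials to entire functions in the next lemma is in the spirit of Lubinsky [20].

Assume (B1) and (B2) from now on, and put $z_j=x_j+iY/(n\varphi(x_j))$.

LEMMA 6. *Let $j=j(n)$. Suppose that, along a sequence of $n\to\infty$, we have $x_j\to x\in(0,E)$ and $\xi_{j-k}\to v_k$ for each $k$. Suppose also that $\xi_{j-k}^{\pm1}\le M(1+|k|)^p$ for $|k|\le j/2$, with fixed $M$ and $p$. If $\Omega=\Omega(x)$ and $\delta=D/Y$ satisfy $\delta<\Omega<\pi-2\delta$, then*
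$$\liminf\ \sin^2\theta_n(z_j)\ge(1-e^{-2D})^2\exp\big(-\mathcal E_{Y,D}(v,\Omega)\big).$$

*Proof.* Use the variable $\zeta=n\varphi(x_j)(t-x_j)$, in which $z_j$ becomes $iY$. The node $x_{j-k}$ becomes a point $\zeta_k$, and $\zeta_k\to k$ by (B1). Also $w_{j-k}/\sigma_j\to v_k$.

Fix $0<\varepsilon<\delta/3$, and fix $\Delta>1$ with $\Delta(\Omega+2\delta)<\pi$. The function $V$ vanishes on $[0,E]$, so the reflection principle gives $V(t)=(\pi\psi(x)+o(1))|\operatorname{Im}t|$ as $t\to x$. Choose $r>0$ so small that, for large $n$, the following hold in the square $|\operatorname{Re}t-x|\le2r$, $|\operatorname{Im}t|\le2r$:
$$\big|\,nV(t)-\Omega|\operatorname{Im}\zeta|\,\big|\le\tfrac\varepsilon2|\operatorname{Im}\zeta|,\qquad n(\operatorname{Im}t)^2\le\tfrac\varepsilon4|\operatorname{Im}\zeta|, \tag{4.3}$$
$$\tfrac12\le\zeta_{k+1}-\zeta_k\le\Delta,\qquad (w_{j-k}/\sigma_j)^{\pm1}\le M'(1+|k|)^p. \tag{4.4}$$

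Let $\Gamma$ be the rectangle with sides $\operatorname{Im}t=\pm r$ and $\operatorname{Re}t=x\pm r+O(1/n)$. Place the vertical sides so that, in the variable $\zeta$, they are at distance at least $1/10$ from the nodes and from the zeros of $\sin((\Omega+\varepsilon)\zeta)$. Put $e_n(t)=\exp(-n(t-x_j)^2)$. By (4.3) there is $c>0$ with
$$|e_n(t)|\,e^{-\varepsilon|\operatorname{Im}\zeta|/2}\le e^{-cn}\quad\text{on }\Gamma. \tag{4.5}$$
Moreover $0<e_n\le1$ on $\mathbb R$, and $e_n\to1$ for bounded $\zeta$.

*Lower bound for $K_n$.* Take $0\ne f\in\mathcal S_{\Omega-\varepsilon}$. Apply (4.2) to $F=f(\zeta)e_n(t)$ and to the polynomial $\Pi$ of Lemma 3, with $N=n$, $\eta<c/4$ and $R$ large. The left side is a polynomial $P$ of degree less than $n$. By (3.2), (4.3) and (4.5), $F/\Pi=O(ne^{-3cn/4})$ on $\Gamma$. At $z_j$ and on the support of $\mu_n$ we have $\Pi=O(e^{cn/4})$. Hence, uniformly at those points,
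$$P=F\,\mathbf 1_{\{\text{inside }\Gamma\}}+O(e^{-cn/3}).$$
Thus $P(z_j)\to f(iY)$. By (4.4) and dominated convergence, $\sigma_j^{-1}\|P\|^2\to\sum v_k|f(k)|^2$. It follows that
$$\liminf\ \sigma_jK_n(z_j)\ge\kappa_Y(\Omega-\varepsilon). \tag{4.6}$$

*Lower bound for $L_n$.* Let $P$ be the minimizer in the definition of $L_n(z_j)$, and put
$$l_n=\frac{L_n(z_j)}{\sigma_j\,n^2\varphi(x_j)^2}=\frac1{\sigma_j}\int\frac{|P|^2}{|\zeta-iY|^2}\,d\mu_n.$$
Consider any subsequence on which $l_n\to l<\infty$. On it $\|P\|\le e^{o(n)}$. Apply (4.2) to $F=Pe_n$ and $\Pi=\sin((\Omega+\varepsilon)\zeta)$. By Lemma 4(a), (4.3) and (4.5), $|F/\Pi|\le e^{-cn+o(n)}$ on $\Gamma$. The left side of (4.2) is now a function $f_n(\zeta)\in L^2(\mathbb R)$ with Fourier transform supported in $[-\Omega-\varepsilon,\Omega+\varepsilon]$.

Keep the points $\zeta_k$ inside $\Gamma$ and the first one outside on each side, and continue them to a doubly infinite sequence with unit gaps. Uniformly at all these points and at $iY$,
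$$f_n=Pe_n\,\mathbf 1_{\{\text{inside }\Gamma\}}+O(e^{-cn/2}).$$
Define
$$g_n(\zeta)=f_n(\zeta)\,\chi_\varepsilon(\zeta)\,\frac{\sin(\delta(\zeta+iY))}{\zeta+iY}.$$
On $\mathbb R$ the last factor has modulus at most $\cosh D/|\zeta-iY|$. At $iY$ it equals $Y^{-1}\sinh D\cosh D$.

The rapid decrease of $\chi_\varepsilon$, together with (4.4) and the boundedness of $l_n$, shows that $\sum_k|g_n(\zeta_k)|^2$ is bounded. By (4.1) the $g_n$ are bounded in $L^2(\mathbb R)$. A further subsequence therefore converges locally uniformly to some $g\in L^2(\mathbb R)$ of bandwidth at most $\Omega+\delta+2\varepsilon$. Since $f_n(iY)\to1$, and by Fatou's lemma,
$$|g(iY)|\ge Y^{-1}\sinh D\cosh D,\qquad \sum_k v_k|g(k)|^2\le l\cosh^2D.$$
The function $g\chi_\varepsilon\in\mathcal S_{\Omega+\delta+3\varepsilon}$ obeys the same two inequalities. Hence
$$\liminf\ l_n\ge\frac{\sinh^2D}{Y^2\,\kappa_Y(\Omega+\delta+3\varepsilon)}. \tag{4.7}$$

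*Conclusion.* Lemma 2 gives $\sin^2\theta_n(z_j)\ge4Y^2\sigma_jK_n(z_j)\,l_n$. By (4.6) and (4.7) the lower limit is at least
$$4\sinh^2D\ \frac{\kappa_Y(\Omega-\varepsilon)}{\kappa_Y(\Omega+\delta+3\varepsilon)}=(1-e^{-2D})^2e^{-8\varepsilon Y}\exp\big(\Lambda_Y(\Omega-\varepsilon)-\Lambda_Y(\Omega+\delta+3\varepsilon)\big).$$
Use the monotonicity of $\Lambda_Y$ and let $\varepsilon\to0$. ∎

**5. Rate of convergence of a single step.** We now average Lemma 6 over the nodes, keeping $n$ fixed.

LEMMA 7. *Let $E^{-1/\alpha}<a<b$, and let $j$ be uniformly distributed on the integers of $[an,bn]$. Then*
$$\lim_{Y\to\infty}\ \limsup_{n\to\infty}\ \mathbb E\,\cos^2\theta_n(z_j)=0.$$

*Proof.* Put $\xi_i=1$ for $i\le0$. By (B2), the laws of $(\xi_{i-k})_{k\in\mathbb Z}$, with $i$ uniform on $[1,n]$, are tight in $(0,\infty)^{\mathbb Z}$ and converge to a law $\mathbb P$. Subtracting two such means gives the same limit for $i$ uniform on any $[a'n,b'n]$. Consequently $(j/n,(\xi_{j-k})_k)$ converges in law to $(s,v)$, where $s$ is uniform on $[a,b]$, $v$ has law $\mathbb P$, and *$s$ and $v$ are independent*.

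The variables
$$M_j=\sum_{|k|\le j/2}\frac{\xi_{j-k}^\gamma+\xi_{j-k}^{-\gamma}}{1+k^2}$$
have bounded expectations. Every sequence of $n$ thus has a subsequence on which $(j/n,(\xi_{j-k})_k,M_j)$ converges in law. By Skorokhod's representation theorem we may take the convergence to be almost sure. Then $v$ is tempered, and for fixed $D$ and large $Y$ Lemma 6 applies with $x=s^{-\alpha}$ and $p=2/\gamma$. Fatou's lemma yields
$$\liminf_n\ \mathbb E\,\sin^2\theta_n(z_j)\ge(1-e^{-2D})^2\ \mathbb E\exp\big(-\mathcal E_{Y,D}(v,\Omega(s^{-\alpha}))\big).$$
The right side does not depend on the subsequence.

The variable $\Omega(s^{-\alpha})$ has a bounded density on a compact subinterval of $(0,\pi)$ and is independent of $v$. Apply the Corollary for each fixed $v$. It shows that the last expectation tends to $1$ as $Y\to\infty$. Finally let $D\to\infty$. ∎

LEMMA 8. *The probability measures $p_n^2\,d\mu_n$ converge weakly to $\omega_E(x)\,dx$, together with their moments up to order four.*

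*Proof.* Let $f\ge0$ be continuous with compact support in $(0,E)$, and put $y_n(x)=Y/(n\varphi(x))$. Since $\theta_n$ is harmonic with values in $(0,\pi)$, its gradient is $O(1/\operatorname{Im}z)$. On the support of $f$ the gaps between nodes are $O(1/n)$. Hence $\theta_n(x+iy_n(x))$ differs by $O(1/Y)+o(1)$ from $\theta_n(z_j)$, where $x_j$ is the node nearest to $x$. Lemma 7 gives
$$\lim_{Y\to\infty}\limsup_{n\to\infty}\int f(x)\,\big|\theta_n(x+iy_n(x))-\tfrac\pi2\big|\,dx=0.$$

The function $\theta_n$ is the Poisson integral of its boundary values $\theta_n(t)\in[0,\pi]$. Therefore
$$\int f(x)\theta_n(x+iy_n(x))\,dx=\int f_n(t)\theta_n(t)\,dt,\qquad f_n(t)=\frac1\pi\int\frac{f(x)\,y_n(x)\,dx}{(x-t)^2+y_n(x)^2}.$$
For fixed $Y$ we have $f_n\to f$ pointwise, $f_n\ge0$ and $\int f_n=\int f$. So $f_n\to f$ in $L^1$. It follows that the boundary values $\theta_n(t)$ tend weakly to $\pi/2$ on $(0,E)$.

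By Lemma 4(c), the measures $p_n^2\,d\mu_n$ are tight, $x^4$ is uniformly integrable for them, and every weak limit is supported in $[0,E]$. Let $G$ be the Cauchy transform of such a limit. Along the corresponding subsequence $\theta_n\to\arg G$ in the upper half-plane, so the boundary values converge weakly. The boundary values of $\arg G$ are thus $0$ on $(-\infty,0)$, $\pi/2$ on $(0,E)$ and $\pi$ on $(E,\infty)$.

The Cauchy transform of $\omega_E$ has the same boundary argument. The two transforms therefore differ by a constant factor, which is $1$ because both measures have mass $1$. ∎

The results of §§ 2–5 combine into the main theorem.

THEOREM 2. *Let $H=I+C$ with $C$ compact and nonnegative, and assume* (B1) *and* (B2). *Then*
$$a_n\sim2c_\alpha\lambda_n,\qquad b_n\sim c_\alpha\lambda_n,\qquad \frac{Q_{n+1}}{Q_n}\sim(c_\alpha\lambda_n)^2.$$
*In particular, let $e_j$ be unit eigenvectors of $C$ whose eigenvalues satisfy* (B1), *let $\sigma_j$ be summable and regularly varying, and let $\gamma_j$ be independent standard Gaussian variables. Then these relations hold almost surely for $g_0=\sum_j\sigma_j^{1/2}\gamma_je_j$.*

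*Proof.* Write $c=c_\alpha$ and $\beta_n=b_n^2/\lambda_n^2$. The density $\omega_E$ has mean $2c$, variance $2c^2$ and fourth central moment $6c^4$. Since $\lambda_{n+1}\sim\lambda_n$, Lemma 8 and the three-term recurrence give successively
$$a_n/\lambda_n\to2c,\qquad \beta_{n-1}+\beta_n\to2c^2,\qquad \beta_{n-2}\beta_{n-1}+(\beta_{n-1}+\beta_n)^2+\beta_n\beta_{n+1}\to6c^4.$$
The second relation implies $\beta_{n+1}-\beta_{n-1}\to0$. The third then implies $\beta_{n-1}\beta_n\to c^4$. Hence $(\beta_n-\beta_{n-1})^2\to0$ and $\beta_n\to c^2$. Lemma 1 gives the rate.

For the Gaussian start, (B2) holds almost surely with $\xi_j=\gamma_j^2$ and moment exponent $1/4$. ∎

**6. The law holds in control problems, but not for every start.**

EXAMPLE 1. *Consider the minimization over scalar controls $u\in L^2(0,T)$ of*
$$\frac12\int_0^T\big(u^2+x^{\mathsf T}M(t)x\big)\,dt,\qquad \dot x=A(t)x+B(t)u,\quad x(0)=x^0\in\mathbb R^d.$$
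*Let $A,B,M$ be of class $C^2$, let $M$ be symmetric and nonnegative, and assume that $\beta=(B^{\mathsf T}MB)^{1/2}>0$ on $[0,T]$. Put $L=\int_0^T\beta\,dt$, and let $Q_n$ be the excess of the cost over its minimum. Then*
$$\frac{Q_{n+1}}{Q_n}\sim\Big(\frac{L}{4n}\Big)^4$$
*in each of the following cases:*

(i) *the starting control $u_0$ is of class $C^1$ and $u_0(T)\ne0$;*

(ii) *$u_0=0$ and $x^0$ lies outside a certain hyperplane.*

*Proof.* Put $y=Zu=\int_0^tu\,ds$, and let $\Phi(t,s)$ be the transition matrix of $A$. The state produced by $u$ from $x^0=0$ is
$$(Xy)(t)=B(t)y(t)+\int_0^t\Phi(t,s)(AB-B')(s)\,y(s)\,ds.$$
So $C=Z^*SZ$, where $S=X^*MX=\beta^2+K$ and $K$ has a symmetric Lipschitz kernel. We have $\langle Sy,y\rangle\ge\|\beta^{-1}B^{\mathsf T}MXy\|^2$, and the operator on the right is $\beta$ plus a Volterra operator. Hence $S$ has a bounded inverse, which satisfies $S^{-1}=\beta^{-2}-S^{-1}K\beta^{-2}$.

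The equation $Cu=\nu^{-2}u$ means that $u'=-\nu^2Sy$ and $u(T)=0$. This is equivalent to
$$y''+\nu^2\beta^2y=Fu,\qquad y(0)=0,\qquad u(T)=0.$$
Here $Fu$ is the expression obtained from $\beta^2S^{-1}K\beta^{-2}u'$ by integrating by parts and omitting the term with $u(T)$. The operator $F$ is compact from $C[0,T]$ to $L^2$.

Ignore the condition at $T$ for the moment, and apply variation of constants with the Liouville–Green solutions of $y''+\nu^2\beta^2y=0$. The Riemann–Lebesgue lemma holds uniformly on compact subsets of $L^2$. So the contribution of $Fu$ to $u$ and to $\nu y$ is $o(\max|u|)$ as $\nu\to\infty$. For large $\nu$ the solutions with $y(0)=0$ therefore form a one-dimensional space. The solution with $u(0)=1$ is continuous in $\nu$ and satisfies, uniformly in $t$,
$$u=\Big(\frac{\beta(t)}{\beta(0)}\Big)^{1/2}\cos\Big(\nu\int_0^t\beta\Big)+o(1),\qquad \nu y=\frac{\sin(\nu\int_0^t\beta)}{(\beta(t)\beta(0))^{1/2}}+o(1).$$

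The large zeros $\nu$ of $u(T)$ lie within $o(1)$ of the points $(k-\frac12)\pi/L$. There is one near each such point, by a change of sign. There cannot be two, because their eigenfunctions would not be orthogonal. Thus the eigenvalues satisfy (B1) with $\alpha=2$, and $\lambda_j\sim(L/\pi j)^2$. Also $\|u\|^2\to L/(2\beta(0))$.

The optimal control $\hat u$ is the image under $Z^*$ of a continuous function. So it is of class $C^1$ and vanishes at $T$. In case (i), $g_0=H(u_0-\hat u)$, and for the eigenfunctions $u$ an integration by parts gives
$$\nu\langle u_0-\hat u,u\rangle=\pm u_0(T)\,(\beta(T)\beta(0))^{-1/2}+o(1).$$
Hence $w_j$ is asymptotic to a positive multiple of $j^{-2}$.

In case (ii), $g_0=Z^*h$ with $h=X^*M\Phi(\cdot,0)x^0$. The function $v=S^{-1}h=\beta^{-2}(h-Kv)$ is Lipschitz, and
$$\langle g_0,u\rangle=\langle v,Sy\rangle=-\nu^{-2}\langle v,u'\rangle=\nu^{-2}(v(0)+o(1)).$$
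The number $v(0)$ is linear in $x^0$. It equals $1$ for $x^0=B(0)$, because $\Phi(\cdot,0)B(0)=X1$. Off the hyperplane $v(0)=0$, $w_j$ is asymptotic to a positive multiple of $j^{-4}$.

In both cases at most finitely many components vanish, which only shifts the index, and (B2) holds with $\xi_j=1$. Theorem 2 applies, with $c_2\lambda_n\sim L^2/(16n^2)$. ∎

Rakhmanov's theorem survives multiplication of the measure by any function bounded away from zero and infinity. The law (1.2) does not. So the assumption on local statistics in (B2) cannot simply be dropped, and the exceptional steps of Theorem 1 can occur.

EXAMPLE 2. *Let* (B1) *and* (B2) *hold, and let $\varepsilon>0$. The weights $w_j$ can be multiplied by factors in $[e^{-\varepsilon},e^{\varepsilon}]$ so that $\sqrt{q_n}/\lambda_n$ has no limit.*

*Proof.* We return to the unscaled measure $\mu$. Put
$$D_k=\int|p_{k+1}^2-p_k^2|\,d\mu\ \ge\ \big\||p_{k+1}|-|p_k|\big\|^2,\qquad X=\frac{t-a_n}{c_\alpha\lambda_n}.$$
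By Theorem 2, $Xp_n=p_{n+1}+p_{n-1}+o(1)$ in $L^2(\mu)$. Hence
$$\big\|\operatorname{dist}(|X|,\{0,2\})\,p_n\big\|\le\sqrt{D_{n-1}}+\sqrt{D_n}+o(1).$$
By Lemma 8, the distribution of $X$ under $p_n^2d\mu$ tends to the arcsine law on $[-2,2]$. So there is an absolute constant $c_0>0$ such that $D_k\ge2c_0$ for infinitely many $k$.

Lemma 8 also shows that the mass of $p_k^2d\mu$ at $0$, and at any fixed finite set of eigenvalues, tends to zero. Given $j_0$, we can therefore find an arbitrarily large $k$ and a function $s$ with $|s|\le1$, supported on finitely many $\lambda_j$ with $j>j_0$, such that
$$\int s\,(p_{k+1}^2-p_k^2)\,d\mu\ge c_0.$$

Let $h_k(\tau)$ be the least squared norm of a monic polynomial of degree $k$ for the measure $e^{\tau s}\mu$. Let $\mathcal P_k$ be the orthogonal projection onto the polynomials of lower degree. Differentiation gives, with all quantities taken for $e^{\tau s}\mu$,
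$$h_k'/h_k=\langle sp_k,p_k\rangle,\qquad h_k''/h_k=\|sp_k\|^2-2\|\mathcal P_k(sp_k)\|^2.$$
Thus $|(\log h_k)''|\le2$. Since $b_k^2=h_{k+1}/h_k$, the choice $\tau=\min(\varepsilon,c_0/4)$ increases $\log b_k^2$ by at least $c_0\tau-2\tau^2\ge c_0\tau/2$.

Only finitely many weights were changed, so (B2) still holds and the construction can be repeated. Use disjoint blocks of indices. Each $b_k$ depends continuously on finitely many moments, so the later blocks can be placed so far out that at least half of every earlier gain is preserved. For the final measure, $\limsup b_k/\lambda_k>c_\alpha$. This measure satisfies (A1) and (A2), so Theorem 1 gives $\liminf b_k/\lambda_k\le c_\alpha$. Lemma 1 completes the proof. ∎
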